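# Optimal Measurement Matrices and Exact Thresholds for Support Recovery from Phaseless Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support recovery is the task of locating the non-zero entries of a sparse vector from indirect observations. We study it for noisy phaseless measurements of a $k$-sparse vector in $\mathbb C^p$, with $k\to\infty$, $k=o(p)$, and a fraction $\alpha^*$ of errors allowed. Truong and Scarlett gave non-matching bounds for i.i.d. Gaussian matrices. We determine what the best matrix of the same average power achieves. For Gaussian entries of total power $c$ and Gaussian noise of variance $\sigma^2$, it needs $\frac{4\sigma}{\pi^{3/2}c}\log\frac1{\alpha^*}\cdot k\log\frac pk$ measurements, up to a factor tending to one as $\alpha^*\to0$. An i.i.d. Gaussian matrix needs order $\frac1{\alpha^*}k\log\frac pk$. For discrete entries whose sum has modulus $R\to\infty$, the best matrix needs $(1-\alpha^*)k\log\frac pk/\log R$ measurements. We also find the exact threshold for Gaussian matrices at every fixed signal-to-noise ratio, and show that it extends to rows with dependent entries, including Fourier rows. The main tool is a central limit theorem that permits conditioning on the data.

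## I. Introduction

In phase retrieval, a vector $\beta\in\mathbb C^p$ is observed through noisy intensities $Y=|\langle X,\beta\rangle|^2+Z$. The model describes detectors that record the power of a wave but not its phase, as in crystallography and diffraction imaging.

### A. Sparse Phase Retrieval

When $\beta$ has $k\ll p$ non-zero entries, roughly $k\log\frac pk$ random or designed measurements permit stable recovery [2], [3]. These results do not identify the leading constant. Sharp asymptotics have been studied when the number of measurements is proportional to $p$ [4], and certain algorithms are known to behave universally on structured matrices [5].

Fourier magnitudes are unchanged by translating or conjugate-reflecting the signal. Uniqueness up to these ambiguities is studied in [6], [7], and stability on random supports in [8].

### B. Support Recovery

Approximate support recovery was analyzed by Reeves and Gastpar [9] for $k=\Theta(p)$, and by Scarlett and Cevher [10] for $k=o(p)$. Truong and Scarlett [1] treated phase retrieval with i.i.d. complex Gaussian matrices. Their sufficient and necessary numbers of measurements are, respectively,
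$$\max_{\alpha\in[\alpha^*,1]}\frac{\alpha\,k\log\frac pk}{I_1(\alpha)}\qquad\text{and}\qquad\max_{\alpha\in[\alpha^*,1]}\frac{(\alpha-\alpha^*)k\log\frac pk}{I_2(\alpha)},$$
where $I_1$ and $I_2$ are lower and upper bounds on a mutual information. For Gaussian entries, the first bound requires $\log k=o(\log p)$ and grows like $(\alpha^*)^{-3}$ as $\alpha^*\to0$, while the second stays bounded.

Sharp "all-or-nothing" transitions were later proved for binary linear regression [11] and noiseless discrete channels [12]. The closest result to our Theorem 1 is due to Luneau, Barbier and Macris [13]. They found the limiting mutual information and mean-square error of generalized linear models with real i.i.d. Gaussian matrices, finite alphabets, and $k/p=\Theta(p^{-\lambda})$ for $\lambda<1/9$. The potential $\Phi$ below is the analogue of theirs.

### C. Contributions

- We close the gap in both main theorems of [1], for all $k\to\infty$ with $k=o(p)$ and without log-concavity of the noise. The same threshold holds for a broad class of isotropic rows, including Fourier rows (Theorem 1).
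- We find the optimal number of measurements over all non-adaptive matrices of the same average power. For discrete entries with a diverging sum, it is $o(k\log\frac pk)$ (Theorem 2). For Gaussian entries, the dependence on $1/\alpha^*$ drops from linear to logarithmic, and we obtain the exact leading constant (Theorem 3).

Several ideas come from earlier work. Conditional central limit theorems for Gaussian matrices, and their use for increments of mutual information, appear in [14], [15]. Revealing negligible side information to simplify a posterior is the idea of pinning [16]. Our central limit theorem uses Maurey's sampling argument and the low-complexity-gradient viewpoint of [17]. The designs in Theorems 2 and 3 adapt holographic reference beams [18], flash signaling [19], and exposure bracketing in photography.

### D. Notation

Logarithms are natural, and limits are as $p\to\infty$ unless stated otherwise. We write $\langle x,u\rangle=\sum_j\bar x_ju_j$. The vector $u_A$ is $u$ with the entries outside $A$ set to zero. The symbol $o_P$ refers to convergence in probability, and "w.h.p." means with probability tending to one. Throughout,
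$$L:=k\log(p/k).$$
We often use $k=o(L)$, $\log p=o(L)$, and $\log\binom p\ell=\ell\log\frac pk+O(k)$ for $\ell\le k$.

### E. Structure of the Paper

Section II states the results, and Section III collects the tools. Sections IV–VI prove the three theorems, and Section VII concludes. The longer auxiliary proofs are in the appendices.

## II. Problem Setup and Main Results

### A. Model and Assumptions

Let $k\to\infty$ with $k=o(p)$. The support $S$ of $\beta$ is uniform among the $k$-subsets of $\{1,\dots,p\}$. We observe a matrix $\mathbf X$ with rows $X_1,\dots,X_n$, together with
$$Y_i=|\langle X_i,\beta\rangle|^2+Z_i.\tag{1}$$
The matrix, signal and noise are independent. The $Z_i$ are i.i.d. from a fixed density with $\mathbb E|Z|<\infty$ and finite differential entropy $h(Z)$. This includes every log-concave density. The decoder knows all distributions.

As in [1], an estimate $\hat S$ is *accurate* if $|S\setminus\hat S|$ and $|\hat S\setminus S|$ are both less than $\lfloor\alpha^*k\rfloor$, where $\alpha^*\in(0,1)$ is fixed. The probability that it is not accurate is $\mathsf P_{\rm e}$. A *list decoder* outputs $e^{o(L)}$ sets, and errs if none is accurate.

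**Signals.** We say that $\beta$ has *profile* $g$ if
$$\min_{A\subset S,\ |A|=\lfloor\alpha k\rfloor}\|\beta_A\|^2\to g(\alpha)\quad\text{in probability, for each }\alpha\in[0,1],\tag{2}$$
where $g$ is continuous on $[0,1]$ and positive on $(0,1]$. Such a $g$ is convex, and we put $c=g(1)$. The values of the entries may depend on $S$ in any way.

In the *Gaussian setting*, the non-zero entries are i.i.d. $\mathcal{CN}(0,c/k)$ and $Z\sim\mathcal N(0,\sigma^2)$. The law of large numbers then gives
$$g(\alpha)=c\int_0^\alpha\log\frac1{1-s}\,ds.\tag{3}$$
In the *discrete setting*, the non-zero entries are a uniformly random permutation of a fixed vector $b$, with $|b_j|=\Theta(k^{-1/2})$ uniformly in $j$. By compactness, every subsequence then has a further subsequence with a profile.

**Matrices.** A matrix has *unit power* if $\|\mathbf X\|_F^2\le np$. The matrices of [1] satisfy $\mathbb E\|\mathbf X\|_F^2=np$.

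A random vector $x\in\mathbb C^p$ is *admissible* if
$$\mathbb E[xx^*]=\mathbf I,\qquad\max_j\mathbb E|x_j|^8=O(1),\qquad\sum_{j,l}|\mathbb E[y_j\bar y_l]|^2=o(p^2),\tag{4}$$
where the last condition holds both for $y_j=x_j^2$ and for $y_j=|x_j|^2-1$. We single out two classes of admissible vectors.

- *Orthogonal products.* Each of the families $\{x_j\bar x_l-\mathbf 1_{j=l}\}_{j,l}$ and $\{x_jx_l\}_{j\le l}$ is orthogonal in $L^2$. This holds for independent entries with $\mathbb Ex_j=\mathbb Ex_j^2=0$, and in particular for the Gaussian rows of [1].
- *Fourier rows.* The indices form an abelian group in which $2j=0$ has $o(p)$ solutions, such as $\mathbb Z_N^d$ with $N\ge3$. Here $x_j=\chi(j)$ for a uniformly random character $\chi$.

For Fourier rows, let $\mathcal T$ be the group of maps $j\mapsto t\pm j$. Recovery *up to $\mathcal T$* means that $\tau\hat S$ is accurate for some $\tau\in\mathcal T$. Since $|\mathcal T|=2p=e^{o(L)}$, this is a form of list decoding.

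An *isotropic design* has i.i.d. rows distributed as $\sqrt\rho\,x$, where $x$ is admissible. The *exposure* $\rho\ge0$ is independent of $x$, is known to the decoder, and has a fixed law with bounded support and positive mean. The setting of [1] has $\rho\equiv1$.

### B. Overview of Main Results

**Isotropic designs.** Let $G_1,G_2$ be independent $\mathcal{CN}(0,1)$ variables. For $r\ge0$ and $v\in[0,c]$, define
$$\mathcal I_r(v)=I\Big(G_2\,;\,r\big|\sqrt{c-v}\,G_1+\sqrt v\,G_2\big|^2+Z\ \Big|\ G_1\Big),\qquad\mathcal I(v)=\mathbb E\,\mathcal I_\rho(v).\tag{5}$$
Put $J(\alpha)=\mathcal I(g(\alpha))$. Let $\check J$ be the largest convex function below $J$ on $[0,1]$, with one-sided derivatives $\check J'_\pm$.

**Theorem 1.** *Consider any signal with profile $g$ and any isotropic design, and fix $\eta\in(0,1)$.*

*If $n\ge(1+\eta)L/\check J'_-(\alpha^*)$, then some list decoder has $\mathsf P_{\rm e}\to0$. With orthogonal products, a single estimate achieves $\mathsf P_{\rm e}\to0$. With Fourier rows, a single estimate does so up to $\mathcal T$.*

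*Conversely, if $n\le(1-\eta)L/\check J'_+(\alpha^*)$, then $\mathsf P_{\rm e}\to1$ for every decoder and every list decoder.*

*The two thresholds coincide whenever $g$ is differentiable at $\alpha^*$.*

Thus the threshold is exact for every $\alpha^*$ in the Gaussian setting, and for all but countably many $\alpha^*$ in general. If the non-zero entries have equal moduli, $J$ is concave by Lemma 4 below. The threshold is then $L/\mathcal I(c)$, whatever the value of $\alpha^*$.

For $\delta>0$, let $\mathcal M$ be the set of minimizers on $[0,1]$ of
$$\Phi(a)=1-a+\delta J(a).$$
The minimizers of $1-a+\delta\check J(a)$ form the convex hull of $\mathcal M$. Hence
$$\max\mathcal M<\alpha^*\iff\delta\check J'_-(\alpha^*)>1,\qquad\min\mathcal M>\alpha^*\iff\delta\check J'_+(\alpha^*)<1.\tag{6}$$
This allows a comparison with [1]:
$$\max_{\alpha\ge\alpha^*}\frac{\alpha-\alpha^*}{J(\alpha)}\le\frac1{\check J'_+(\alpha^*)}\le\frac1{\check J'_-(\alpha^*)}\le\max_{\alpha\ge\alpha^*}\frac{\alpha}{J(\alpha)}.\tag{7}$$
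The first two inequalities follow from convexity and $0\le\check J\le J$. For the last, if $\delta$ exceeds the right side, then $\Phi>\Phi(0)$ on $[\alpha^*,1]$, and (6) applies. The bounds of [1] are the outer expressions with $J$ replaced by closed-form estimates.

**Discrete setting.** We now optimize over the matrix.

**Theorem 2.** *In the discrete setting, suppose that $b$ takes $(p/k)^{o(1)}$ distinct values and that $R:=|\sum_jb_j|\to\infty$. Put*
$$n^*=\frac{(1-\alpha^*)\,k\log\frac pk}{\log R},$$
*and fix $\eta\in(0,1)$. If $n\ge(1+\eta)n^*$, then some unit-power matrix and decoder achieve $\mathsf P_{\rm e}\to0$. If $n\le(1-\eta)n^*$, then $\liminf\mathsf P_{\rm e}>0$ for all unit-power matrices and all list decoders.*

The condition on the number of values covers both cases of the achievability result in [1]. The example plotted there has $b_j=\sqrt{c/k}$ for all $j$. For it, $n^*\sim2(1-\alpha^*)L/\log k$, a factor of order $\log k$ below the threshold of any isotropic design.

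**Gaussian setting.** For $\rho\equiv1$, we have
$$\frac vc\,\mathcal I(c)\le\mathcal I(v)\le\frac{v(2c-v)}{2\sigma^2},$$
by concavity and the Gaussian maximum-entropy bound. Also $g(\alpha)\sim c\alpha^2/2$ as $\alpha\to0$. So (7) shows that i.i.d. Gaussian matrices need order $L/\alpha^*$ measurements. The best matrix needs far fewer.

**Theorem 3.** *In the Gaussian setting, put*
$$n^*=\frac{4\sigma}{\pi^{3/2}c}\,\log\frac1{\alpha^*}\cdot k\log\frac pk.$$
*For each $\eta\in(0,1)$ there is $\alpha_1=\alpha_1(\eta,c,\sigma)>0$ such that the following holds for every fixed $\alpha^*<\alpha_1$.*

*If $n\ge(1+\eta)n^*$, then some unit-power matrix and decoder achieve $\mathsf P_{\rm e}\to0$. The matrix can be obtained by rescaling the rows of an i.i.d. Gaussian matrix. Rescaled Fourier rows achieve the same up to $\mathcal T$.*

*Conversely, if $n\le(1-\eta)n^*$, then $\liminf\mathsf P_{\rm e}>0$ for all unit-power matrices and all list decoders.*

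The gain comes from the square in (1). Once the strong entries are known, they act as a reference beam for the weak ones. About $\alpha L$ rows of exposure $1/\alpha$ then locate the entries near the $\alpha$-quantile, so each dyadic range of $\alpha$ costs the same energy.

Theorems 2 and 3 hold the power of the matrix fixed. They do not constrain $\mathbb E|\langle X_i,\beta\rangle|^4$, which [1] uses to label its plots by signal-to-noise ratio. As in [1], the decoders are not computationally efficient.

## III. Auxiliary Results

### A. Mutual Information Properties

Relative entropy is jointly lower semicontinuous under weak convergence [20], and hence so is mutual information. We also use the following consequence: if $(V_p,Y_p)$ converges in law to $(V,Y)$, with $Y_p$ real and $\sup_p\mathbb E|Y_p|<\infty$, then
$$\limsup h(Y_p|V_p)\le h(Y|V).\tag{8}$$
Indeed, $h(Y_p|V_p)=\mathbb E\log(\pi(1+Y_p^2))-D(P_{V_pY_p}\|P_{V_p}\times\text{Cauchy})$, and the first term converges by uniform integrability.

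**Lemma 4.** *The function $\mathcal I$ is continuous, non-decreasing and concave, with $\mathcal I(0)=0$ and $\mathcal I(v)>0$ for $v>0$. If $g$ is differentiable at $\alpha^*$, then so is $\check J$.*

*Proof.* See Appendix A. ∎

### B. A General Converse Bound

The following is a version of the genie-aided Fano argument; compare [10].

**Lemma 5.** *Let $\mathbf X$ be deterministic, and fix $\alpha\in(\alpha^*,1]$. Let $A\subset S$ have size $\lfloor\alpha k\rfloor$, and put $\Gamma=\beta_{S\setminus A}$. Suppose that, given $\Gamma$, the set $A$ is uniform among the sets of its size disjoint from $S\setminus A$. If a list decoder has $\mathsf P_{\rm e}\to0$, then*
$$\sum_{i=1}^nI(\beta;Y_i|\Gamma)\ge(\alpha-\alpha^*-o(1))L.$$

*Proof.* We have $H(A|\Gamma)=\alpha L+o(L)$. On success, $A$ is described by the index of an accurate $\hat S$, the subset $A\cap\hat S$ of $\hat S$, and fewer than $\alpha^*k$ further elements. Since $|\hat S|\le2k$, this gives $H(A|\Gamma,Y_1,\dots,Y_n)\le\alpha^*L+o(L)$. Finally, the $Y_i$ are independent given $(\beta,A)$, so their joint information is at most the stated sum. ∎

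### C. Short Lists and Hidden Sets

A sequence of random vectors $u$ with at most $2k$ non-zero entries is *spread* if
$$\lim_{B\to\infty}\ \limsup_{p\to\infty}\ \sup\ \sum_j|u_j|^2\,\mathbf 1\{k|u_j|^2>B\}=0,$$
where the supremum is over realizations. Then $\|u\|=O(1)$ and $\|u\|_\infty\to0$. Also $\|u_E\|=o_P(1)$ whenever $|E|=o_P(k)$.

Let $u^\circ$ be obtained by rounding real and imaginary parts toward zero, to multiples of $1/(\sqrt k\log\frac pk)$. Then $\|u-u^\circ\|\to0$. On a given set of at most $2k$ indices, vectors of bounded norm have $e^{O(k\log\log(p/k))}=e^{o(L)}$ possible roundings.

A random object is *listed by $W$* if it always belongs to a list that is determined by $W$ and has a deterministic size bound $e^{o(L)}$. The object itself may depend on all the variables in the model and on further randomness. A random set $A$ is *hidden from $W$* if $\mathbb E|A\cap B|=o(k)$ for every set $B$ listed by $W$ with $|B|\le2k$.

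Any subset of such a $B$ is also listed, since $2^{2k}=e^{o(L)}$. A union of two hidden sets is hidden.

**Lemma 6.**

1. *If $A$ is hidden from $W$ and $\Theta$ is listed by $W$, then $A$ is hidden from any function of $(W,\Theta)$.*
2. *The support $S$ is hidden from any $W$ that takes $e^{o(L)}$ values.*
3. *For any $W$, every subsequence has a further subsequence along which some $T\subset S$ is listed by $W$ while $S\setminus T$ is hidden from $W$.*

*Proof.* For part 1, take the union of the lists over the possible values of $\Theta$.

For part 2, the set $S\cap B$ lies in a fixed family of $e^{o(L)}$ sets. A fixed set of size at least $\epsilon k$ is contained in $S$ with probability at most $(k/p)^{\epsilon k}=e^{-\epsilon L}$. Now apply the union bound.

For part 3, let $s_p(m)$ be the supremum of $\mathbb E|T|/k$ over sets $T\subset S$ that lie in a list of size at most $e^{L/m}$ determined by $W$. Pass to a subsequence on which $s_p(m)\to s(m)$ for every integer $m\ge1$, and let $s=\lim_ms(m)$. Letting $m$ grow slowly gives a listed $T\subset S$ with $\mathbb E|T|/k\to s$.

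If $B$ is listed and $|B|\le2k$, then $T\cup(B\cap S)$ is listed. Its mean size is therefore at most $(s(m)+o(1))k$ for every $m$. Hence $\mathbb E|B\cap(S\setminus T)|=o(k)$. ∎

### D. A Conditional Central Limit Theorem

Let $x$ be an admissible vector independent of all other variables, and let $\mathbb E_x$ average over $x$ alone. Write $e_u(x)=\exp(\mathrm i\sqrt2\operatorname{Re}\langle x,u\rangle)$. For a set $\Lambda$ of indices, define
$$Q(\Lambda)=\frac1k\sup_{|f|\le1}\sum_{j,l\in\Lambda}\Big(\big|\mathbb E_x[f(x)(x_j\bar x_l-\mathbf 1_{j=l})]\big|^2+\big|\mathbb E_x[f(x)x_jx_l]\big|^2\Big).$$
Smallness of $Q$ is a weak concentration property for quadratic forms, similar to the condition in [21]. It can fail on particular sets, but it holds on a random one.

**Lemma 7.** *For every admissible $x$, we have $\mathbb EQ(S)\to0$.*

*Proof.* See Appendix B. ∎

**Proposition 8.** *Let $A\subset\Lambda$ be random sets with $|\Lambda|\le2k$ and $Q(\Lambda)=o_P(1)$, and let $A$ be hidden from $W$. Let $u$ and $u_0$ be spread vectors supported on $A$ and $\Lambda\setminus A$, respectively. Let $f$ be a function of $x$ that is determined by $W$, with $|f|\le1$. Then*
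$$\mathbb E_x[f\,e_{u_0+u}]-e^{-\|u\|^2/2}\,\mathbb E_x[f\,e_{u_0}]=o_P(1).$$

*Proof.* See Appendix C. ∎

**Corollary 9.** *Let $u_1,\dots,u_r$ be a fixed number of spread vectors supported on $S$, and let $G\sim\mathcal{CN}(0,\mathbf I_p)$. For bounded continuous $F$,*
$$\mathbb E_xF(\langle x,u_1\rangle,\dots,\langle x,u_r\rangle)-\mathbb E_GF(\langle G,u_1\rangle,\dots,\langle G,u_r\rangle)=o_P(1).$$
*The same holds with $F(w)$ replaced by $|w_1|^2F(w)$. Moreover,*
$$\lim_{M\to\infty}\limsup_{p\to\infty}\mathbb E\big[|\langle x,u_1\rangle|^2-M\big]^+=0.\tag{9}$$

*Proof.* By Lemmas 6 and 7, Proposition 8 applies with $A=\Lambda=S$, $f=1$, and $u$ any fixed linear combination of the $u_s$. This proves the claim for trigonometric polynomials. Both laws have bounded second moments, so approximation on compact sets by uniformly bounded trigonometric polynomials extends it to $F$.

The two laws give $|w_1|^2$ the same mean. Applying the claim to $\min(|w_1|^2,M)$ therefore gives (9). Truncation then handles $|w_1|^2F(w)$. ∎

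### E. A Correlation Bound

To choose among the members of a list, we use the score
$$\Xi(\beta,\gamma)=\mathbb E_x\big[|\langle x,\beta\rangle|^2\phi(\langle x,\gamma\rangle)\big],\qquad\phi(w)=2-4e^{-|w|^2}.$$
If $(U,V)$ is circular Gaussian and $\mathbb E|V|^2=1$, direct calculation gives
$$\mathbb E\phi(V)=0,\qquad\mathbb E[|U|^2\phi(V)]=|\mathbb E[U\bar V]|^2.\tag{10}$$

**Lemma 10.** *Let $S$ and $S'$ be uniform $k$-sets with any joint law. Let $\beta$ and $\gamma$ be spread vectors supported on $S$ and $S'$, respectively, with $\|\gamma\|=1$ w.h.p.*

1. *If $S'=S$, or if $x$ has orthogonal products, then $\Xi(\beta,\gamma)=|\langle\gamma,\beta\rangle|^2+o_P(1)$.*
2. *For Fourier rows, $\Xi(\beta,\gamma)\le\max_{\tau\in\mathcal T}\|\beta_{\tau S'}\|^2+o_P(1)$.*

*Proof.* See Appendix D. ∎

## IV. Proof of Theorem 1 (Isotropic Designs)

The last claim of the theorem is part of Lemma 4. For the others, it suffices to show that every subsequence has a further subsequence along which they hold. For the existence of a list decoder, apply this principle to the best list of size $e^{\epsilon L}$, and then let $\epsilon\to0$ slowly.

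By monotonicity, the convergence in (2) is uniform in $\alpha$. On an event of vanishing probability, we replace the non-zero values by a fixed typical realization, so that (2) holds uniformly over all realizations. This keeps $S$ uniform and changes error probabilities by $o(1)$. Now $\beta$ is spread: at most $2ck/B$ entries have $k|\beta_j|^2>B$, and their energy is at most $c-g(1-2c/B)+o(1)$.

Let $n/L\to\delta\in(0,\infty)$ and $\Phi_*=\min\Phi$. Write $W_i=(x_i,\rho_i,Y_i)$ for the $i$-th measurement, and $W=(W_1,\dots,W_n)$. In this section only, the subscript on $x_i$ is a row index.

*Step 1: Split the support.* Take $T$ from Lemma 6, and put
$$A=S\setminus T,\qquad\alpha=|A|/k,\qquad\Theta=(T,\beta_T^\circ),\qquad v=\big[c-\|\beta_T^\circ\|^2\big]^+.$$
Then $\Theta$ is listed by $W$, and $v=\|\beta_A\|^2+o(1)\ge g(\alpha)-o(1)$. Since $T\subset S$, we also have $H(\Theta|\beta)\le k\log2$. Pass to a subsequence on which $v$ converges in law to some $v_\infty$.

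*Step 2: Upper bound the mutual information.* Fix $a\in[0,1]$. Let $u$ be the rounding of $\beta$ after its $\lfloor ak\rfloor$ smallest non-zero entries are deleted. Then $H(u)\le(1-a)L+o(L)$, and
$$I(\beta;W|u)\le n\big(h(Y_1\,|\,\langle x_1,u\rangle,\rho_1)-h(Z)\big).$$
By Corollary 9, the pair $(\langle x_1,u\rangle,\langle x_1,\beta-u\rangle)$ converges in law to independent circular Gaussians of variances $c-g(a)$ and $g(a)$. By (8), the right side is at most $n(J(a)+o(1))$. Choosing the best $a$ gives
$$I(\beta;W)\le(\Phi_*+o(1))L.\tag{11}$$

*Step 3: Lower bound the mutual information.* We have $H(\Theta|W)=o(L)$ and $I(\beta;\Theta)\ge\log\binom pk-\mathbb E\log\binom p{|A|}$. Hence
$$I(\beta;W)\ge(1-\mathbb E\alpha)L+\sum_{i=1}^nI(\beta;W_i|F_i)-o(L),\tag{12}$$
where $F_i=(W_1,\dots,W_{i-1},\Theta)$.

The measurements are independent given $\beta$, so
$$\sum_iI(W_i;F_i|\beta)=I(W;\Theta|\beta)\le k.$$
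Thus all but $\sqrt{kn}=o(n)$ indices satisfy $I(W_i;F_i|\beta)\le\sqrt{k/n}$. Among these, choose the index $i$ that minimizes $I(\beta;W_i|F_i)$. By Pinsker's inequality, replacing $W_i$ by a fresh measurement of $\beta$ changes the law of $(\beta,F_i,W_i)$ by $o(1)$ in total variation.

Put $V=\langle x_i,\beta_T^\circ\rangle$ and $N=\langle x_i,\beta-\beta_T^\circ\rangle$. By this replacement and Corollary 9, the vector $(v,V,N,\rho_i,Y_i)$ converges in law. Given $v_\infty$, its limit is the Gaussian model in (5) with $v=v_\infty$.

We claim that, for each $\theta\in\mathbb C$,
$$\mathbb E\Big|\mathbb E\big[e^{\mathrm i\sqrt2\operatorname{Re}(\theta N)}\,\big|\,F_i,x_i\big]-e^{-|\theta|^2v/2}\Big|\to0.\tag{13}$$
The left side equals $\mathbb E\big[f(F_i,x_i)\big(e^{\mathrm i\sqrt2\operatorname{Re}(\theta N)}-e^{-|\theta|^2v/2}\big)\big]$ for some $f$ with $|f|\le1$. Replace $x_i$ by a fresh row, and $\beta-\beta_T^\circ$ by $\beta_A$, each at a cost of $o(1)$. Since $A$ is hidden from $F_i$, Proposition 8 with $\Lambda=S$, $u=\theta\beta_A$ and $u_0=0$ proves (13).

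Draw $N'$ from the law of $N$ given $(F_i,x_i)$, conditionally independently of everything else. Data processing gives
$$I(\beta;W_i|F_i)\ge I(N;\rho_i,Y_i|F_i,x_i)\ge D\big(P_{v,V,N,\rho_i,Y_i}\,\big\|\,P_{v,V,N',\rho_i,Y_i}\big).$$
By (13), the second law also converges. In its limit, $N'$ is $\mathcal{CN}(0,v_\infty)$ given the other coordinates. The relative entropy between the two limits is $\mathbb E\mathcal I(v_\infty)$. Lower semicontinuity and (12) now give
$$I(\beta;W)\ge\big(\mathbb E[1-\alpha+\delta\mathcal I(v)]-o(1)\big)L.\tag{14}$$

*Step 4: Combine the bounds.* For every realization,
$$1-\alpha+\delta\mathcal I(v)\ge\Phi(\alpha)-o(1)\ge\Phi_*-o(1).$$
By (11) and (14), the mean of the left side is at most $\Phi_*+o(1)$. Therefore
$$1-\alpha+\delta\mathcal I(v)=\Phi_*+o_P(1),\qquad\operatorname{dist}(\alpha,\mathcal M)=o_P(1).\tag{15}$$

For the converse, extra measurements can only help, so take $\delta=(1-\eta)/\check J'_+(\alpha^*)$. Then $\min\mathcal M>\alpha^*$ by (6). Given a list decoder, which we may take to be deterministic, let $B$ be an accurate member of its list, or $\emptyset$ if there is none. Since $A$ is hidden from $W$,
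$$|S\setminus B|\ge|A|-o_P(k)\ge(\min\mathcal M-o_P(1))k.$$
Hence $\mathsf P_{\rm e}\to1$.

For achievability, take $\delta=(1+\eta/2)/\check J'_-(\alpha^*)$, and keep $m=\Theta(L)$ further measurements $W^+$ in reserve. Then $\max\mathcal M<\alpha^*$, so $T$ is accurate w.h.p. Since $T$ is listed by $W$, this proves the claim about list decoding.

*Step 5: Produce a single estimate.* Put $\gamma=\beta_T^\circ/\|\beta_T^\circ\|$ if $\|\beta_T^\circ\|^2\ge g(1-\alpha^*)/2$, which holds w.h.p. Otherwise put $\gamma=0$. Then $\gamma$ is spread and lies in a list $\mathcal F(W)$ of size $e^{o(L)}$.

Using the reserved measurements, define
$$\hat\Xi(u)=\frac1{m\,\mathbb E\rho}\sum_i(Y_i-\mathbb EZ)\,\phi(\langle x_i,u\rangle).$$
Given $(\beta,W)$, this has mean $\Xi(\beta,u)$. We claim that
$$\max_{u\in\mathcal F(W)}|\hat\Xi(u)-\Xi(\beta,u)|=o_P(1).\tag{16}$$
Truncate $Y_i-\mathbb EZ$ at a fixed level $M$. Hoeffding's inequality and a union bound control the truncated sums. Since $|\phi|\le2$, the truncation error has a bound that does not depend on $u$. By (9), the mean of this bound vanishes as $p\to\infty$ and then $M\to\infty$. This proves (16).

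The decoder draws $(\beta',T')$ from the law of $(\beta,T)$ given $(W,W^+)$, and outputs the support $S'$ of $\beta'$. Define $\gamma',v',\alpha'$ from this draw. Then $\gamma'\in\mathcal F(W)$, and (15) and (16) also hold for the primed variables. By (16) for both signals and part 1 of Lemma 10,
$$\Xi(\beta,\gamma')=\hat\Xi(\gamma')+o_P(1)=\Xi(\beta',\gamma')+o_P(1)=c-v'+o_P(1).$$
Lemma 10 therefore gives $\|\beta_{\tau S'}\|^2\ge c-v'-o_P(1)$. Here $\tau$ is the identity for orthogonal products, and some member of $\mathcal T$ for Fourier rows.

Put $\hat\alpha=|S\setminus\tau S'|/k$. Then $g(\hat\alpha)\le v'+o_P(1)$, so (15) yields
$$\Phi_*\le\Phi(\hat\alpha)\le1-\hat\alpha+\delta\mathcal I(v')+o_P(1)=\Phi_*+\alpha'-\hat\alpha+o_P(1).$$
Thus $\hat\alpha\le\max\mathcal M+o_P(1)$. Since $|S'|=k$, the set $\tau S'$ is accurate w.h.p. ∎

## V. Proof of Theorem 2 (Discrete Entries)

After a global phase rotation, we may assume $\sum_jb_j=R$. Since $R=O(\sqrt k)$, we have $n^*\to\infty$.

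### A. Achievability

Choose $a,\epsilon>0$ with $a+2\epsilon<\alpha^*$ and $1-a+\epsilon<(1+\eta)(1-\alpha^*)$. Let $E$ consist of the first $\lceil(1-a)p\rceil$ indices. Put
$$X_{ij}=\tfrac12\big(1+G_{ij}\mathbf 1_{j\in E}\big),$$
where the $G_{ij}$ are i.i.d. $\mathcal{CN}(0,1)$. Then $Y_i=\frac14|R+\langle G_i,\beta_E\rangle|^2+Z_i$. W.h.p., the matrix has unit power and $|S\cap E|$ is within $\epsilon k$ of $(1-a)k$.

The candidates are the vectors $\gamma$ supported on at most $(1-a+\epsilon)k$ indices of $E$, with non-zero entries among the values of $b$. They have bounded norm, and there are at most $e^{(1-a+\epsilon+o(1))L}$ of them. The decoder minimizes $\sum_i\big|Y_i-\frac14|R+\langle G_i,\gamma\rangle|^2\big|$ and outputs the support of the minimizer. Put
$$D_i=|R+\langle G_i,\gamma\rangle|^2-|R+\langle G_i,\beta_E\rangle|^2.$$
W.h.p., the minimizer satisfies $\sum_i|D_i|\le8\sum_i|Z_i|\le Mn$ for a constant $M$.

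Fix $\beta$ and a candidate whose support differs from $S\cap E$ in more than $\epsilon k$ places. Then $d=\|\gamma-\beta_E\|$ is bounded below by a positive constant. Write
$$\langle G_i,\gamma-\beta_E\rangle=d\zeta,\qquad\langle G_i,\gamma+\beta_E\rangle=\lambda\zeta+\xi.$$
Here $\zeta\sim\mathcal{CN}(0,1)$, the variable $\xi$ is independent of $\zeta$, and $|\lambda|$ and $\mathbb E|\xi|^2$ are bounded. Then
$$D_i=d\operatorname{Re}\big(2R\zeta+\bar\lambda|\zeta|^2+\bar\xi\zeta\big).$$

The event $2|\lambda||\zeta|+|\xi|\le R$ has probability $1-O(1/R)$. Given $\xi$ and $\operatorname{Im}\zeta$, it confines $\operatorname{Re}\zeta$ to an interval on which $D_i$ has derivative at least $dR$. Integrating over $\operatorname{Re}\zeta$ gives $\mathbb Ee^{-|D_i|}\le C/R$. Hence
$$\mathbb P\Big[\sum_i|D_i|\le Mn\Big]\le(Ce^M/R)^n.$$
A union bound excludes all such candidates when $n\ge(1+\eta)n^*$. The output then misses at most $(a+2\epsilon)k$ indices and has at most $\epsilon k$ false ones. Finally, fix a unit-power realization of the matrix with vanishing error probability.

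### B. Converse

It suffices to consider deterministic matrices. Put $U_i=\langle X_i,\beta\rangle$ and $\rho_i=\|X_i\|^2/(p-k)$, so that $\sum_i\rho_i\le(1+o(1))n$.

The vector $\beta$ is exchangeable with a fixed sum, so its covariance matrix has norm at most $\|b\|^2/(p-1)$. Therefore $|\mathbb EU_i|\le R\sqrt{\rho_i}$ and $\operatorname{Var}U_i\le\|b\|^2\rho_i$. It follows that
$$\mathbb E\big|Y_i-|\mathbb EU_i|^2\big|\le C(1+R\rho_i).$$
The Laplace law maximizes entropy for a given absolute moment, so $h(Y)\le\log(2e\,\mathbb E|Y-y|)$ for any constant $y$. By Jensen's inequality,
$$\sum_iI(\beta;Y_i)\le n(\log R+O(1)).$$
If $\mathsf P_{\rm e}\to0$ along a subsequence, Lemma 5 with $\alpha=1$ gives $n\ge(1-o(1))n^*$ along it. ∎

## VI. Proof of Theorem 3 (Gaussian Entries)

Put $\kappa=\pi^{3/2}c/(4\sigma)$, so that $n^*=\kappa^{-1}L\log(1/\alpha^*)$. Fix $\epsilon\in(0,1/4)$. Both directions use
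$$\int_0^\infty\frac{\frac12\log(1+a^2t^2)}{t^2}\,dt=\frac{\pi a}2\quad(a\ge0),\qquad\mathbb E|G_1|=\frac{\sqrt\pi}2.\tag{17}$$

### A. Achievability

*Step 1: Find the scaling limit.* In (5), take $r=t/\alpha$ and $v=g(\alpha)$, and let $\alpha\to0$ with $t$ fixed. Subtract the known term $r(c-v)|G_1|^2$ from the output. What remains converges almost surely to $\sqrt2\,ct\operatorname{Re}(\bar G_1G_2)+Z$. Since $I(G_2;Y|G_1)=I(G_2;Y,G_1)$, lower semicontinuity gives
$$\liminf_{\alpha\to0}\mathcal I_{t/\alpha}(g(\alpha))\ge\mathbb E\,\tfrac12\log\big(1+c^2t^2|G_1|^2/\sigma^2\big).$$
By (17), the right side integrates to $\kappa$ against $dt/t^2$. Fatou's lemma therefore provides $M\ge e$ and $\alpha_0\in(0,1/M]$ such that
$$\int_{1/M}^M\mathcal I_{t/\alpha}(g(\alpha))\,\frac{dt}{t^2}\ge(1-\epsilon)\kappa\qquad\text{for all }\alpha\in(0,\alpha_0].\tag{18}$$

*Step 2: Choose the exposures.* Let $\ell=\log(M/\alpha^*)$. Give $\rho$ the density $(1-2\epsilon)/(\ell r^2)$ on $[1,M/\alpha^*]$, an atom of mass $\epsilon$ at $1$, and its remaining mass at $0$. Then $\mathbb E\rho=1-\epsilon$, so the matrix has unit power w.h.p. by Chebyshev's inequality.

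For $\alpha\in[\alpha^*,\alpha_0]$, the substitution $t=\alpha r$ and (18) give
$$J(\alpha)\ge\frac{(1-2\epsilon)\alpha}{\ell}\int_\alpha^{M\alpha/\alpha^*}\mathcal I_{t/\alpha}(g(\alpha))\,\frac{dt}{t^2}\ge\frac{(1-3\epsilon)\kappa\alpha}{\ell}.$$
For $\alpha\ge\alpha_0$, we have $J(\alpha)\ge\epsilon\,\mathcal I_1(g(\alpha_0))$. This exceeds $\kappa/\ell$ once $\alpha^*$ is small.

By (7), the achievability threshold in Theorem 1 is at most $\ell L/((1-3\epsilon)\kappa)$. This is below $(1+\eta/2)n^*$ when first $\epsilon$ and then $\alpha^*$ are small enough. Apply Theorem 1 with Gaussian or Fourier rows, and fix a good unit-power realization.

### B. Converse

Let $\mathbf X$ be deterministic with unit power, and put $\rho_i=\|X_i\|^2/(p-k)$. Suppose that $n\le\delta L$ and that $\mathsf P_{\rm e}\to0$ along a subsequence. Constants $C$ below depend only on $\epsilon,c,\sigma$.

*Step 1: Reveal the strong entries.* Fix $\alpha^*<\alpha\le\alpha_0\le\epsilon$. Let $A$ index the $\lfloor\alpha k\rfloor$ smallest non-zero entries, and put $\Gamma=\beta_{S\setminus A}$. Write
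$$U_i=\langle X_i,\beta\rangle=V_i+N_i,\qquad V_i=\langle X_i,\Gamma\rangle.$$
Given $\Gamma$, the weak entries have independent uniform phases and uniformly random positions outside $S\setminus A$. So $N_i$ is conditionally circularly symmetric, and
$$\mathbb E[|N_i|^2\,|\,\Gamma]\le\rho_iw,\qquad w:=\mathbb E[\|\beta_A\|^2\,|\,\Gamma].$$
By (2) and uniform integrability, $w\to g(\alpha)$ in $L^1$. By (3), $2g(\alpha)\le c\alpha^2/(1-\epsilon)$.

*Step 2: Bound the information in one row.* Split $Z_i=Z'+Z''$ into independent Gaussians of variances $(1-\epsilon)\sigma^2$ and $\epsilon\sigma^2$. Given $\Gamma$, the output $Y_i$ is a function of
$$Y'=2\operatorname{Re}(\bar V_iN_i)+Z'\qquad\text{and}\qquad Y''=|N_i|^2+Z''.$$
These are independent given $\beta$, so $I(\beta;Y_i|\Gamma)\le I(\beta;Y'|\Gamma)+I(\beta;Y''|\Gamma)$.

For the first term, the Gaussian maximum-entropy bound gives
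$$I(\beta;Y'|\Gamma)\le\mathbb E\,\tfrac12\log\Big(1+\frac{2\rho_iw|V_i|^2}{(1-\epsilon)\sigma^2}\Big).$$
For $s\ge0$, the function $u\mapsto\log(1+s|u|^2)$ is subharmonic on $\mathbb C$. Since $N_i$ is circularly symmetric given $\Gamma$, replacing $V_i$ by $U_i$ can only increase the bound.

Next, $t\mapsto\log(1+t^2)$ is $1$-Lipschitz and $\mathbb E|U_i|^2\le c\rho_i$. By Cauchy–Schwarz, replacing $w$ by $g(\alpha)$ therefore costs at most $C\rho_i(\mathbb E|w-g(\alpha)|)^{1/2}$. Thus, uniformly in $i$,
$$I(\beta;Y'|\Gamma)\le\mathbb E\,\tfrac12\log(1+a_i^2\alpha^2)+\rho_i\,o(1),\qquad a_i:=\frac{\sqrt{c\rho_i}\,|U_i|}{(1-\epsilon)\sigma}.\tag{19}$$
Note that $a_i$ does not depend on $\alpha$. Given $S$, the variable $U_i$ is circular Gaussian. Jensen's inequality gives $\mathbb E|U_i|\le\frac12\sqrt{\pi c\rho_i}$, and hence
$$\tfrac\pi2\,\mathbb Ea_i\le\frac{\kappa\rho_i}{1-\epsilon}.\tag{20}$$

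For the second term, put $s=\mathbb E|N_i|^2$, which is at most $c\rho_i\alpha^2$ for large $p$. Split $|N_i|^2$ into its integer and fractional parts. By comparison with a geometric law, the integer part has entropy at most
$$\log(1+s)+s\log(1+1/s)\le s+4s^{3/4}.$$
The fractional part has second moment at most $s$. Therefore
$$I(\beta;Y''|\Gamma)\le I(|N_i|^2;Y'')\le s+4s^{3/4}+\frac s{2\epsilon\sigma^2}\le C(1+\rho_i)\alpha^{3/2}.\tag{21}$$

*Step 3: Integrate over the scales.* Lemma 5, (19) and (21) give, for each $\alpha\in(\alpha^*,\alpha_0]$,
$$\alpha-\alpha^*\le\liminf_{p\to\infty}\frac1L\sum_i\Big(\mathbb E\,\tfrac12\log(1+a_i^2\alpha^2)+C(1+\rho_i)\alpha^{3/2}\Big).$$
Integrate against $d\alpha/\alpha^2$. Using Fatou's lemma, (17), (20) and $\sum_i\rho_i\le(1+o(1))n$, we obtain
$$\log\frac{\alpha_0}{\alpha^*}-1\le\delta\Big(\frac\kappa{1-\epsilon}+4C\sqrt{\alpha_0}\Big).$$
Choose $\epsilon$, then $\alpha_0$, and then $\alpha^*$ sufficiently small. The inequality then fails for $\delta=(1-\eta)\kappa^{-1}\log(1/\alpha^*)$, which proves the converse. ∎

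## VII. Conclusion

Gaussian, Fourier and other isotropic designs share one threshold for approximate support recovery from phaseless measurements. Other matrices of the same power can do much better than i.i.d. Gaussian ones, and we have identified the optimum in two settings. The optimum remains open for Gaussian entries when $\alpha^*$ is not small, and for discrete entries with a bounded sum. It is also open whether efficient decoders can attain these limits.

## Appendix A: Proof of Lemma 4

Let $Y$ be the output in (5) with $r=\rho$. Then
$$\mathcal I(v)=I(G_2;Y,G_1,\rho)=h(Y|G_1,\rho)-h(Z).$$
The first form is lower semicontinuous in $v$, and the second is upper semicontinuous by (8). So $\mathcal I$ is continuous.

Let $B_t$ be a complex Brownian motion with $\mathbb E|B_t|^2=t$, and put $O=(\rho,\rho|B_c|^2+Z)$. Define $\psi(t)=I(B_{[0,t]};O)$, so that $\mathcal I(v)=\psi(c)-\psi(c-v)$. The increments of $B$ are independent and exchangeable, and $O$ depends on them only through their sum. Hence, for $t+s\le c$,
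$$\psi(t+s)-\psi(t)=I(B_c-B_{c-s}\,;\,O,B_{[0,t]}).$$
This is non-negative and non-decreasing in $t$. So $\mathcal I$ is non-decreasing and concave. Also $\mathcal I(c)>0$, because $O$ is not independent of $B_c$. Concavity gives positivity on $(0,c]$.

Finally, suppose that $g$ is differentiable at $\alpha^*$. Concavity of $\mathcal I$ gives $J'_+(\alpha^*)\le J'_-(\alpha^*)$. If $\check J(\alpha^*)<J(\alpha^*)$, then $\check J$ is affine near $\alpha^*$. Otherwise $J'_-\le\check J'_-\le\check J'_+\le J'_+$ at $\alpha^*$, and all four are equal. ∎

## Appendix B: Proof of Lemma 7

**Diagonal terms.** Let $y_j$ be as in (4). The sum $\sum_{j\in S}|\mathbb E_x[fy_j]|^2$ is at most the operator norm of the Gram matrix of $(y_j)_{j\in S}$. The expected squared Frobenius norm of that matrix is at most
$$O(k)+\frac{k^2}{p^2}\sum_{j,l}|\mathbb E[y_j\bar y_l]|^2=o(k^2).$$
So these terms contribute $o(1)$ to $\mathbb EQ(S)$.

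**Off-diagonal terms.** We use the four-cycle bound familiar from quasirandom graphs [22]. Draw $j_1,\dots,j_{2k}$ independently and uniformly. W.h.p. they include $k$ distinct values, the first $k$ of which can serve as $S$. Since $Q(S)=O(1)$ by Bessel's inequality, the complementary event is negligible.

For independent rows $x,x'$, put $w_j=x_j\bar x'_j$. Then
$$\frac1k\sum_{a\ne b}|\mathbb E_x[fx_{j_a}\bar x_{j_b}]|^2=\mathbb E_{x,x'}\big[f(x)\overline{f(x')}K(x,x')\big],\qquad K=\frac1k\sum_{a\ne b}w_{j_a}\bar w_{j_b}.$$
It suffices to bound this quantity uniformly in $f$. The terms $x_jx_l$ lead to the same kernel without the last conjugate, and the argument below applies to both.

The average $\mu=p^{-1}\sum_jw_j$ has $\mathbb E|\mu|^2=1/p$. Let $K_0$ be $K$ with each $w_j$ replaced by $w_j-\mu$. Expanding gives $\mathbb E|K-K_0|=O(\sqrt{k/p})$. The operator norm of $K_0$ is at most its Schatten 4-norm. So it suffices to prove, for four independent rows, that
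$$\mathbb E\Big[K_0(x^1,x^2)\,\overline{K_0(x^3,x^2)}\,K_0(x^3,x^4)\,\overline{K_0(x^1,x^4)}\Big]\to0.$$

Expand the product into $k^{-4}$ times a sum over eight labels, and average over the $j_a$ with the rows fixed. Each term is bounded in $L^2$, because each row occurs with degree four and its entries have bounded eighth moments. A term vanishes if some label occurs only once. Terms with at most three distinct labels contribute $O(1/k)$ in total.

In the remaining $O(k^4)$ terms, each label occurs on exactly two distinct edges $e,e'$ of the cycle. Up to conjugation, each such term is a product of four covariances of the form
$$\frac1p\sum_jw_j^ew_j^{e'}-\mu^e\mu^{e'}.$$
Some row occurs exactly once in $w_j^ew_j^{e'}$. The summands are therefore orthogonal, and each covariance is $o_P(1)$. Only finitely many different products occur, and each is bounded in $L^2$. Their means thus tend to zero. ∎

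## Appendix C: Proof of Proposition 8

Identify $\mathbb C^p$ with $(\mathbb R^2)^p$ and put $z=\sqrt2\,x$, so that $e_w=e^{\mathrm iz\cdot w}$. Vectors with complex coefficients now lie in $(\mathbb C^2)^p$. Since $\mathbb E(z\cdot w)^2\le2\|w\|^2$, duality gives
$$\|\mathbb E_x[\psi z]\|\le\sqrt2\,\|\psi\|_{L^2}\tag{22}$$
for every complex function $\psi$ of $x$. Define
$$\Delta(w)=\mathbb E_x[f\,(z-\mathrm iw)\,e_w].$$
By (22), $\Delta$ is bounded and Lipschitz on bounded sets, uniformly in $p$ and $f$.

### A. A Sampling Lemma

We first show that $\Delta(w)$ can be computed on $\Lambda$ from a small fraction of the entries of $w$.

**Lemma 11.** *Let $\Lambda,w,f$ be deterministic sequences with $|\Lambda|\le2k$, $Q(\Lambda)\to0$, $|f|\le1$, and $w$ spread and supported on $\Lambda$. Fix $\epsilon\in(0,1)$. Let the $\xi_j$ be i.i.d., equal to $1/\epsilon$ with probability $\epsilon$ and to $0$ otherwise. Put $w'_j=\xi_jw_j$, $s^2=1/\epsilon-1$ and $\lambda=e^{-s^2\|w\|^2/2}$. Then*
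$$\mathbb E_\xi\big\|\big(\Delta(w')-\lambda\Delta(w)\big)_\Lambda\big\|^2\to0.$$

*Proof.* For $|\psi|\le1$, let $M^\psi$ be the restriction of $\mathbb E_x[\psi(zz^{\mathsf T}-\mathbf I)]$ to the coordinates in $\Lambda$. Let $M_j^\psi$ be its pair of columns indexed by $j$. The map $z_j\mapsto(x_j,\bar x_j)$ is unitary, so $\sum_j\|M_j^\psi\|_F^2\le2kQ(\Lambda)$. By (22), $\|M_j^\psi\|_F^2\le18$. Splitting according to whether $k|w_j|^2\le B$, and then letting $B\to\infty$, gives
$$\sup_{|\psi|\le1}\sum_j|w_j|^2\|M_j^\psi\|_F^2\to0.\tag{23}$$

**Mean.** Take $\psi$ to be the sign of $\sum_j(z_j\cdot w_j)^2-\|w\|^2$. Then (23) and Cauchy–Schwarz show that this difference tends to zero in $L^1$. Also,
$$\mathbb Ee^{\mathrm it(\xi_j-1)}=e^{-s^2t^2/2}+O(|t|^3),\qquad\sum_j\mathbb E|z_j\cdot w_j|^3=O(\|w\|_\infty\|w\|^2)\to0.$$
Multiplying over $j$ shows that $\mathbb E_\xi e_{w'}-\lambda e_w\to0$ in $L^1$. By boundedness, it also tends to zero in $L^2$.

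By (22), $\mathbb E_\xi\mathbb E_x[f(z-\mathrm iw)e_{w'}]$ is therefore within $o(1)$ of $\lambda\Delta(w)$ in norm. It differs from $\mathbb E_\xi\Delta(w')$ by $\mathrm i\,\mathbb E_\xi\big[(w'-w)\,\mathbb E_x[fe_{w'}]\big]$. This vector has norm at most $s\|w\|_\infty$, by Bessel's inequality for the orthogonal variables $\xi_j-1$. Hence $\|\mathbb E_\xi\Delta(w')-\lambda\Delta(w)\|\to0$.

**Variance.** Resampling $\xi_j$ changes $w'$ by a vector $d_j$ supported at $j$, with $\|d_j\|\le|w_j|/\epsilon$. Put $\psi=fe_{w'}$. Taylor expansion, (22) and the fourth-moment bound give
$$\big(\Delta(w'+d_j)-\Delta(w')\big)_\Lambda=\mathrm iM^\psi d_j+w'\,\big(\mathbb E_x[\psi z]\cdot d_j\big)+O(\|d_j\|^2).$$
Sum the squared norms over $j$. The first term contributes $o(1)$ by (23), since $\psi$ does not depend on $j$. The other two contribute $O(\|w\|_\infty^2)$. The Efron–Stein inequality, applied to each coordinate, shows that the total variance tends to zero. ∎

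### B. Completing the Proof

Since $u$ and $u_0$ have disjoint supports,
$$\frac d{dt}\Big(e^{t^2\|u\|^2/2}\,\mathbb E_x[fe_{u_0+tu}]\Big)=\mathrm i\,e^{t^2\|u\|^2/2}\;u\cdot\Delta(u_0+tu).$$
By bounded convergence, it suffices to show that $u\cdot\Delta(w)=o_P(1)$ for $w=u_0+tu$ and each fixed $t\in[0,1]$.

Fix $a>0$, and let $H=\{j\in A:|\Delta_j(w)|\ge a/\sqrt k\}$. Then
$$|u\cdot\Delta(w)|\le\sqrt2\,a\|u\|+\|u_H\|\,\|\Delta(w)\|.$$
Since $u$ is spread and $a$ is arbitrary, it remains to prove $\mathbb E|H|=o(k)$.

Fix $\epsilon$ and sample $w'$ as in Lemma 11. Choose $q_p\to0$ such that $Q(\Lambda)\le q_p$ w.h.p. The lemma holds for every sequence of realizations in this event, and hence uniformly over them. Put $w''=(w')^\circ$. By the Lipschitz property,
$$\big\|\big(\Delta(w'')-\lambda\Delta(w)\big)_\Lambda\big\|=o_P(1).$$
Here $\lambda$ is at least a constant $\lambda_\epsilon>0$. The set
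$$E=\big\{j:|\Delta_j(w'')|\ge\lambda_\epsilon a/(2\sqrt k)\big\}$$
therefore contains all but $o_P(k)$ elements of $H$. It has $O(k)$ elements, because $\|\Delta(w'')\|$ is bounded.

W.h.p., $w''$ has at most $3\epsilon k$ non-zero entries. It then belongs to a fixed family of $e^{(3\epsilon+o(1))L}$ vectors. The set $E$ is determined by $(W,w'')$ and has $e^{o(L)}$ subsets. So w.h.p. $H\cap E$ lies in a list of size $e^{4\epsilon L}$ determined by $W$.

Now let $\epsilon\to0$ sufficiently slowly, and replace $H\cap E$ by $\emptyset$ on the exceptional event. This gives a set $B\subset H$ that is listed by $W$ and satisfies $\mathbb E|H\setminus B|=o(k)$. Since $A$ is hidden from $W$, we have $\mathbb E|B|=o(k)$, as required. ∎

## Appendix D: Proof of Lemma 10

If $S'=S$, part 1 follows from Corollary 9 and (10). With orthogonal products, Bessel's inequality gives $Q(\Lambda)=O(1/k)$ for every $\Lambda$. The set $S\cup S'$ is hidden from a constant, so the proof of Corollary 9 applies to it. This proves part 1.

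For part 2, we separate the pieces of $S'$ that some $\tau\in\mathcal T$ maps into $S$.

**Decomposing the support.** Put $\omega(\Lambda)=\max_{\tau\ne\mathrm{id}}|\Lambda\cap\tau\Lambda|$. For Fourier rows, $x_j\bar x_l=x_{j-l}$ and $x_jx_l=x_{j+l}$. The choice $f=\bar x_t$ and Parseval's identity give, respectively, the two bounds
$$\omega(\Lambda)\le kQ(\Lambda)\le2\omega(\Lambda).\tag{24}$$
By Lemma 7, $\omega(S)$ and $\omega(S')$ are $o_P(k)$.

Let $B_\tau=S'\cap\tau^{-1}S$. For distinct maps, these sets overlap in at most $\omega(S)$ points, and their images $\tau B_\tau$ overlap in at most $\omega(S')$ points. For fixed $m$, inclusion–exclusion shows that w.h.p. at most $2m$ maps have $|B_\tau|\ge k/m$. Let $B(m)$ be the union of these sets $B_\tau$.

Pass to a subsequence on which $\mathbb E|B(m)|/k\to b_m$ for every $m$, and put $b_\infty=\lim_mb_m$. Choose $m_p\to\infty$ so slowly that $\mathbb E|B(m_p)|/k\to b_\infty$. Define
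$$B_0=S'\setminus\big(B(m_p)\cup S\big).$$
Removing $S$ here deletes at most $k/m_p$ further points. Moreover, $|S\cap\tau B_0|\le k/m_p$ for every $\tau$. Hence $\omega(S\cup B_0)\le\omega(S)+\omega(S')+2k/m_p$, and (24) gives $Q(S\cup B_0)=o_P(1)$.

Now fix $m$. List the maps with $|B_\tau|\ge k/m$ as $\tau_s:j\mapsto t_s\pm j$, for $1\le s\le2m$. If there are fewer, pad the list with other distinct maps and assign them empty sets. After deleting $o_P(k)$ points, we obtain disjoint sets $B_s\subset B_{\tau_s}$ whose images $\tau_sB_s$ are also disjoint. The part of $S'$ outside $B_0\cup\dots\cup B_{2m}$ has mean size $(b_\infty-b_m+o(1))k$.

Let $\gamma^{(m)}$ be the restriction of $\gamma$ to this union, divided by the larger of its norm and $1/2$. Since $\gamma$ is spread, $\|\gamma-\gamma^{(m)}\|\to0$ in probability as $p\to\infty$ and then $m\to\infty$. In the same limit, $\mathbb P[\|\gamma^{(m)}\|=1]\to1$. The function $\phi$ is $4$-Lipschitz and $|\phi|\le2$, so
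$$|\Xi(\beta,\gamma)-\Xi(\beta,\gamma^{(m)})|\le4M\|\gamma-\gamma^{(m)}\|+4\,\mathbb E_x\big[|\langle x,\beta\rangle|^2-M\big]^+.$$
By (9), it suffices to prove the bound for $\gamma^{(m)}$ on the event that it has norm one. Write $\gamma^{(m)}=\sum_{s=0}^{2m}\gamma_s$, with $\gamma_s$ supported on $B_s$.

**A Gaussian comparison.** For $s\ge1$, move $\gamma_s$ to $\tau_sB_s\subset S$ by the map $\tau_s$, and conjugate its entries if $\tau_s$ is a reflection. Call the result $\tilde\gamma_s$. Put
$$U=\langle x,\beta\rangle,\qquad V_s=\langle x,\gamma_s\rangle,\qquad\tilde V_s=\langle x,\tilde\gamma_s\rangle,\qquad\zeta_s=x_{t_s}.$$
Then $\tilde V_s=\bar\zeta_sV_s$ for a translation, and $\tilde V_s=\bar\zeta_s\bar V_s$ for a reflection.

The tuple $W=(t_1,\dots,t_{2m})$ takes $e^{o(L)}$ values, so both $S$ and $S'$ are hidden from it. Apply Proposition 8 with $f=\exp(\mathrm i\operatorname{Re}\sum_s\theta_s\zeta_s)$, twice. First take $A=S$, $\Lambda=S\cup B_0$, $u_0$ a multiple of $\gamma_0$, and $u$ a linear combination of $\beta$ and the $\tilde\gamma_s$. Then take $A=\Lambda=S'$, $u_0=0$, and $u$ that multiple of $\gamma_0$.

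This shows that, up to $o_P(1)$, the joint characteristic function under $x$ is that of three independent blocks:

- the vector $\zeta$, with its true law;
- $V_0\sim\mathcal{CN}(0,\|\gamma_0\|^2)$;
- a circular Gaussian vector $(U,\tilde V_1,\dots,\tilde V_{2m})$, with covariances given by the inner products of $\beta,\tilde\gamma_1,\dots,\tilde\gamma_{2m}$.

As in Corollary 9, we may evaluate $\Xi$ in this model at a cost of $o_P(1)$.

**Evaluating the score.** In the comparison model, the $V_s$ are independent circular Gaussians, jointly independent of $\zeta$. Their sum $V$ has variance one. Gaussian regression gives
$$U=\sum_{s\ge1}a_s\tilde V_s+U_\perp,\qquad|a_s|\,\|\gamma_s\|\le\|\beta_{\tau_sS'}\|,$$
where $U_\perp$ is centered and independent of $\zeta$ and the $V_s$. Since $\mathbb E\phi(V)=0$, the term $U_\perp$ contributes nothing to $\mathbb E[|U|^2\phi(V)]$.

The cross terms with $s\ne s'$ also vanish. If $t_s\ne t_{s'}$, this is because $\mathbb E[\bar\zeta_s\zeta_{s'}]=0$. If $t_s=t_{s'}$, one map is a translation and the other a reflection. In that case $\mathbb E[V_sV_{s'}\phi(V)]=0$, by invariance under a common phase rotation. Finally, (10) gives
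$$\mathbb E[|U|^2\phi(V)]=\sum_{s\ge1}|a_s|^2\|\gamma_s\|^4\le\max_\tau\|\beta_{\tau S'}\|^2\sum_{s\ge1}\|\gamma_s\|^2\le\max_\tau\|\beta_{\tau S'}\|^2.\qquad∎$$
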